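# Sharp Bounds for the Worst-case, Average and Expected Loss of Restart Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers algorithms that succeed exactly when a parameter $\lambda$ reaches an unknown threshold $\hat\lambda$, and whose cost per run is proportional to $\lambda$. Doubling $\lambda$ after each failure keeps the relative loss below 3. It is determined how far this guarantee can be improved by arbitrary restart strategies. Three measures are treated: the worst-case loss, the mean loss over the thresholds $1,\dots,n$, and the expected loss of a randomized strategy. For the upper limit of the mean loss, multiplication by $2.5365\ldots$ is shown to be optimal among all deterministic strategies, with value $1.8231\ldots$ The lower-order terms of all three measures then obey one law. Let $q$ be continuous and nonincreasing with $\liminf t^2q(t)>0$. An explicit multiple of $q(\ln n)$ can be subtracted from the optimal constant for all large $n$ if and only if $y''+qy=0$ has an eventually positive solution. In particular, a deterministic strategy can keep its relative loss at most $3-\gamma/\log_2^2\hat\lambda$ for all large $\hat\lambda$ exactly when $\gamma\le1$. An infinite sequence of further terms is obtained, each with its sharp constant.

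## 1 Introduction

An Evolution Strategy with too small a population tends to end in a local optimum. Since the required size is rarely known, it is common to restart with larger and larger populations [1]. Schönenberger and Beyer [2] model this by a sharp threshold $\hat\lambda$ and a cost proportional to $\lambda$. They compare additive, power-law and multiplicative strategies. For multiplication by $\rho$ they obtain the asymptotic bound $\rho+1/(\rho-1)$ on the relative loss, with minimum 3 at $\rho=2$. They leave other strategy types and the average relative loss for future work.

The model is also known as online bidding. The optimal competitive ratios are 4 for deterministic and $e$ for randomized strategies [3], which correspond to the losses 3 and $e-1$. The deterministic case goes back to search on a line [4]. For that problem López-Ortiz and Schuierer [5] introduced the sequence $2^k\sqrt{1+k/2}$, whose loss peaks at $3-(1+o(1))/\log_2^2\hat\lambda$. The available lower bounds concern strategies that know an upper limit $n$ for the threshold. There the optimum is $3-(4\pi^2+o(1))/\log_2^2n$, by Bose, De Carufel and Durocher [6]. For a single strategy that has to serve all thresholds, this leaves a factor $4\pi^2$ open in the second term.

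Averages were recently studied by Guo, Wu and Yiu [7] for contract scheduling, where the base $1+\sqrt2$ is optimal for one problem on one processor. That problem has the same worst case as the present one, but the function being averaged is different.

Two results are proved here. The first gives the optimal average loss over all deterministic strategies, and shows that the factors $2\le\rho\le2.5365\ldots$ realize the exact trade-off between worst case and average (Theorem 3). The second decides which lower-order terms are attainable, within the class described in the abstract, for all three measures (Corollary 1). It closes the gap above: the second term of [5] is optimal, although that sequence can still be beaten in the third term.

The oscillation theory of $y''+qy=0$ and the Riccati substitution used below are classical [8, 9]. Similar borderlines are known for linear difference equations and linear delay equations [10, 11], and the latter are close relatives of the randomized case. In those results the coefficient is a given function of time. Here it depends on the unknown strategy, and the recursion for the average is nonlinear as well. The representation of a randomized strategy by one monotone function is taken from Degryse et al. [12]; see also [13].

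Section 2 defines the three measures, and Section 3 provides the tools for the differential equation. Section 4 derives upper and lower bounds for each measure in turn. Section 5 discusses what remains open.

## 2 Restart Strategies

A restart strategy (RS) is a sequence $\lambda_0<\lambda_1<\cdots$ of positive integers. Monotonicity is no restriction, because an entry not exceeding an earlier one can be deleted. A randomized RS is a random sequence of this kind, and the threshold is fixed before it is drawn. Put $S_k=\lambda_0+\dots+\lambda_k$. The cost for a threshold $u\ge1$ and the relative loss of [2] are

$$C(u)=S_{\min\{k:\ \lambda_k\ge u\}},\qquad \ell(\hat\lambda)=\frac{C(\hat\lambda)}{\hat\lambda}-1. \tag{1}$$

The three measures are

$$\ell_{\rm wc}(n)=\ell(n),\qquad \ell_{\rm av}(n)=\frac1n\sum_{\hat\lambda=1}^n\ell(\hat\lambda),\qquad \ell_{\rm ex}(n)=\mathbb E\,\ell(n). \tag{2}$$

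Strategies are deterministic for the first two and randomized for the third. No particular average is specified in [2]; the arithmetic mean is the choice made here.

Let $\rho_*=2.5365\ldots$ be the root of $\rho\ln\rho=(\rho-1)^2$ in $(1,\infty)$. Its uniqueness is shown in Section 4.2. Each measure $X$ is assigned two constants.

| $X$ | $c_X$ | $\kappa_X$ |
|---|---|---|
| wc | $4$ | $\ln^22$ |
| av | $\dfrac{\rho_*^2\,e^{-1/\rho_*}}{\rho_*-1}\approx2.8231$ | $\dfrac{2\ln^2\rho_*}{\rho_*^2-\rho_*-1}\approx0.598$ |
| ex | $e$ | $1/2$ |

The subscript is dropped when $X$ is clear. A function $q$ on a half-line is called *admissible* if it is continuous and nonincreasing and $\liminf_{t\to\infty}t^2q(t)>0$. It is called *attainable* for $X$ if some RS satisfies

$$\ell_X(n)\le c_X-1-c_X\kappa_X\,q(\ln n)\qquad\text{for all large }n. \tag{3}$$

It is called *nonoscillatory* if the equation

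$$y''+q(t)\,y=0 \tag{4}$$

has a solution that is positive for all large $t$.

It is convenient to allow real entries $\lambda_k\ge1$ and to work with the ratios

$$R_{\rm wc}(u)=\frac{C(u)}u,\qquad R_{\rm av}(u)=\frac1u\int_1^u\frac{C(x)}x\,dx,\qquad R_{\rm ex}(u)=\frac{\mathbb E\,C(u)}u. \tag{5}$$

The following lemma connects them with (3).

**Lemma 1.** *Let $q$ be admissible.*

*(a) If an RS satisfies (3), then for all large real $u$*

$$\ln\frac c{R_X(u)}\ge\kappa\Big(1-\frac1{\ln u}\Big)q(\ln u+1)>0. \tag{6}$$

*(b) Let $q(t)=O(t^{-2})$ and put $\eta(t)=\kappa q(t-2)+t^{-3}$. Suppose that a strategy with real entries satisfies*

$$\ln\frac c{R_X(u)}\ge\eta(t)-o(t^{-3})\qquad(u\to\infty) \tag{7}$$

*for some $t=t(u)$ with $|t-\ln u|\le2$. Then $q$ is attainable for $X$, with any prescribed start value.*

*Proof.* If $\ell_X$ or $R_X$ is bounded, then

$$1+\ell_X(n)=R_X(n)+O(\ln n/n). \tag{8}$$

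Only $X={\rm av}$ needs an argument. Since $C$ is nondecreasing, summing or integrating over $[n,2n]$ gives $C(n)=O(n)$. On $[m,m+1]$ the function $C(x)/x$ therefore lies between $C(m)/m-O(1/m)$ and $C(m+1)/(m+1)+O(1/m)$. Summation gives (8).

(a) The function $uR_X(u)$ is nondecreasing. Comparing $u$ with $\lceil u\rceil$ gives
$$1-R_X(u)/c\ge\kappa q(\ln u+1)-O(\ln u/u).$$
Now use $\ln(1/r)\ge1-r$, and absorb the error by admissibility.

(b) For large $u$, (7) gives $\ln(c/R_X(u))\ge\kappa q(\ln u)+\frac12(\ln u)^{-3}$. Since $e^{-y}\le1-y+y^2$ for $y\ge0$,
$$R_X(u)\le c\Big(1-\kappa q(\ln u)-\tfrac14(\ln u)^{-3}\Big).$$
Round all entries down and delete repetitions. This does not increase $C(n)$ at integers $n$, because $\lfloor\lambda\rfloor\ge n$ is equivalent to $\lambda\ge n$. Putting a prescribed start value in front increases $C$ by at most a constant, and hence $\ell_X$ by $O(\ln n/n)$. Thus (8) gives (3). ∎

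## 3 The Comparison Equation

The first step is to show that shifts and errors of order $t^{-3}$ do not affect (4).

**Lemma 2.** *Let $q$ be admissible. Suppose that a locally Lipschitz function $w$ and a constant $K\ge0$ satisfy*

$$w'+w^2+q(t+K)\le Kt^{-3}\qquad\text{for almost all large }t. \tag{9}$$

*Let $B\ge0$ and $Q(t)=q(t-B)+Bt^{-3}$. Then $y''+Qy=0$ has an eventually positive solution, and $v=y'/y$ satisfies, for large $t$,*

$$-v'=v^2+Q,\qquad 0<v\le 2/t,\qquad Q\le 8/t^2. \tag{10}$$

*In particular, $q$ is nonoscillatory and $q(t)=O(t^{-2})$.*

*Proof.* The function $w_1(t)=w(t-K-B)$ satisfies $w_1'+w_1^2+q(t-B)\le K_1t^{-3}$ for some $K_1\ge0$. By admissibility there is $\delta\in(0,1)$ such that $U=tw_1$ satisfies $tU'\le U-U^2-\delta$ for large $t$. Hence $U'\le-\delta/(2t)$ wherever $U\ge1-\delta/2$. Since $\int dt/t$ diverges, eventually $U\le1-\delta/2$.

Put $M=(K_1+B+1)/\delta$ and $w_2=w_1+Mt^{-2}$. For large $t$,
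$$w_2'+w_2^2+Q\le\big(K_1+B-2M+2MU\big)t^{-3}+M^2t^{-4}\le-t^{-3}+M^2t^{-4}\le0.$$
If a solution $y$ has two large zeros $a<b$, integration by parts gives
$$0=\int_a^b(y'^2-Qy^2)\ge\int_a^b\big(y'^2+(w_2'+w_2^2)y^2\big)=\int_a^b(y'-w_2y)^2.$$
Then $y'(a)=w_2(a)y(a)=0$, so $y\equiv0$. Every nontrivial solution therefore has a fixed sign eventually.

A solution that is positive on $[t_0,\infty)$ is strictly concave there. This forces $y'>0$ and $y(t)\ge(t-t_0)y'(t)$, which gives the bounds on $v$. Finally,
$$\tfrac t2Q(t)\le\int_{t/2}^tQ\le v(t/2)\le4/t.$$
The last assertion is the case $B=0$. ∎

**Convention for the upper bounds.** If $q$ is admissible and nonoscillatory, then $w=y'/y$ satisfies (9) with $K=0$. So $v$ and $Q$ are available for every $B$, and both are nonincreasing. The constants in (10) do not depend on $B$. Consequently, *the $O$-constants in the constructions do not depend on $B$*; only the point from which the estimates hold does.

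If $h>0$, $t_k-t_{k-1}=h+O(1/k)$ and $v_k=v(t_k)$, integration of (10) gives

$$v_{k-1}-v_k\ge h\big(v_k^2+Q(t_k)\big)-O(k^{-3}),\qquad v_{k-1}-v_k=O(k^{-2}). \tag{11}$$

In each construction $B\ge2$ is chosen so large that, for the error term occurring there,

$$\kappa Q(t)-O(t^{-3})\ge\eta(t). \tag{12}$$

The lower bounds use an elementary fact. For a constant $a>0$,

$$z_k\ge0\ \text{ and }\ z_{k-1}-z_k\ge az_k^2\ \text{ for large }k\quad\Longrightarrow\quad z_k=O(1/k). \tag{13}$$

Indeed, $z_k$ is eventually nonincreasing, and $1/z_k-1/z_{k-1}\ge a/(1+az_k)$ as long as $z_k>0$. All three lower bounds will be reduced to the next lemma.

**Lemma 3.** *Let $q$ be admissible, $h>0$ and $K\ge0$. Suppose that $t_k-t_{k-1}=h+O(1/k)$ and that, for large $k$, $w_k\ge0$ and*

$$w_{k-1}-w_k\ge h\big(1-O(1/k)\big)\big(w_k^2+q(t_k+K)\big). \tag{14}$$

*Then $q$ is nonoscillatory.*

*Proof.* By (13), $w_k=O(1/k)$. Summing (14) over the indices between $k/2$ and $k$ gives $q(t_k+K)=O(k^{-2})$.

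Let $w$ interpolate the points $(t_k,w_k)$ linearly, and put $\Delta_k=w_{k-1}-w_k\ge0$. On $(t_{k-1},t_k)$ one has $w^2\le w_k^2+2w_{k-1}\Delta_k$. Therefore
$$
\begin{aligned}
w'+w^2&\le w_k^2-\Delta_k\Big(\frac1{t_k-t_{k-1}}-2w_{k-1}\Big)\\
&\le w_k^2-\big(1-O(1/k)\big)\big(w_k^2+q(t_k+K)\big)\\
&\le-q(t+K+2h)+O(t^{-3}).
\end{aligned}
$$
This is (9) with a larger constant. ∎

## 4 The Relative Loss Function

In Sections 4.1 and 4.2, $t_k=\ln S_k$. A strategy is determined by these numbers through $\lambda_0=S_0$ and $\lambda_k=S_k-S_{k-1}$. It is increasing if $S_k>2S_{k-1}$ for all $k\ge1$, which holds in both deterministic constructions.

### 4.1 Worst-case Loss

Put $h=\ln2$, $h_k=t_k-t_{k-1}$ and $\phi(x)=x-\ln(1-e^{-x})-\ln4$. The function $\phi$ is strictly convex on $(0,\infty)$, and $\phi(h+z)=z^2+O(z^3)$. The supremum of $R_{\rm wc}$ on $(\lambda_k,\lambda_{k+1}]$ is $S_{k+1}/\lambda_k$. Since $\lambda_k=S_k(1-e^{-h_k})$,

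$$\ln\frac{4\lambda_k}{S_{k+1}}=h_k-h_{k+1}-\phi(h_k). \tag{15}$$

**Theorem 1.** *Let $q$ be admissible and nonoscillatory. Then $q$ is attainable for the worst-case loss.*

*Proof.* Choose $t_0$ large and put $t_{k+1}=t_k+h+hv(t_k)$. By (10), $t_k-t_{k-1}=h+O(1/k)$. From (15), (11) and (12),
$$\ln\frac{4\lambda_k}{S_{k+1}}=h(v_{k-1}-v_k)-h^2v_k^2+O(k^{-3})\ge h^2Q(t_k)-O(k^{-3})\ge\eta(t_k).$$
For $\lambda_k<u\le\lambda_{k+1}$ and large $k$ one has $|\ln u-t_k|\le2$. Lemma 1(b) applies. ∎

**Theorem 2.** *Let $q$ be admissible and attainable for the worst-case loss. Then $q$ is nonoscillatory.*

*Proof.* Let $u\downarrow\lambda_k$ in (6). With (15), this gives for large $k$
$$h_k-h_{k+1}\ge\phi(h_k)+h^2\Big(1-\frac1{\ln\lambda_k}\Big)q(t_k+1).$$
The positive sequence $h_k$ is thus eventually decreasing, and $\phi(h_k)\to0$. Hence $h_k\downarrow h$ and $\ln\lambda_k\sim hk$.

Put $w_k=(h_{k+1}-h)/h\ge0$. Since $\phi$ increases to the right of $h$,
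$$\phi(h_k)\ge\phi(h_{k+1})=h^2w_k^2\big(1+O(w_k)\big).$$
By (13), $w_k=O(1/k)$. Therefore $t_k-t_{k-1}=h+O(1/k)$, and (14) holds with $K=1$. Lemma 3 completes the proof. ∎

### 4.2 Average Loss and Optimal $\rho$

Put $\lambda_{-1}=1$ and
$$p_k=\frac{\lambda_k}{S_k},\qquad I_k(u)=\sum_{j=0}^k\lambda_j\ln\frac u{\lambda_{j-1}},\qquad H_k=\frac{I_k(S_k)}{S_k}\ge0.$$
For thresholds above 1, run $j$ is executed exactly when the threshold exceeds $\lambda_{j-1}$. Hence
$$uR_{\rm av}(u)=\sum_{j\ge0}\lambda_j\max\Big\{0,\ln\frac u{\lambda_{j-1}}\Big\}\ge I_k(u),$$
with equality for $\lambda_{k-1}\le u\le\lambda_k$. Since $I_k(u)=S_k(H_k+\ln(u/S_k))$, the quotient $I_k(u)/u$ has the maximum $e^{H_k-1}$ at $u_k=S_ke^{1-H_k}$. It follows that

$$R_{\rm av}(u)\le e^{H_k-1}\quad(\lambda_{k-1}\le u\le\lambda_k),\qquad R_{\rm av}(u_k)\ge e^{H_k-1}\quad(u_k\ge1). \tag{16}$$

If the average loss is bounded, then $H_k\le R_{\rm av}(S_k)$ is bounded. Also $S_k=C(\lambda_k)=O(\lambda_k)$, by the proof of Lemma 1. In that case

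$$H_k=O(1),\qquad t_k-O(1)\le\ln u_k\le t_k+1,\qquad\inf_kp_k>0. \tag{17}$$

Splitting off the last term of $I_k$ gives $H_k=(1-p_k)H_{k-1}-\ln(1-p_k)-p_k\ln p_{k-1}$. Equivalently,

$$H_k=(1-p_k)H_{k-1}+p_k\Psi(p_k)-p_k\ln\frac{p_{k-1}}{p_k},\qquad\Psi(p)=-\frac{\ln(1-p)}p-\ln p. \tag{18}$$

The inequality $\ln r\le r-1$ turns this into

$$(H_k-p_k)-(H_{k-1}-p_{k-1})\ge p_k\big(\Psi(p_k)-H_{k-1}\big). \tag{19}$$

The function $\Psi(p)=\sum_{j\ge0}p^j/(j+1)-\ln p$ is strictly convex on $(0,1)$ and tends to infinity at both ends. For $p=1-1/\rho$ one finds $\Psi'(p)=\rho-p^{-2}\ln\rho$. This vanishes exactly when $\rho\ln\rho=(\rho-1)^2$. Thus $\rho_*$ is unique, and $p_*=1-1/\rho_*$ minimizes $\Psi$. Since $\Psi'(1/2)<0$, it holds that $p_*>1/2$. Substitution gives

$$\Psi(p_*)=1+\ln c_{\rm av},\qquad p_*^2\,\Psi''(p_*)=\rho_*^2-\rho_*-1. \tag{20}$$

**Theorem 3.** *For $\rho>1$ let*
$$a(\rho)=\frac{\rho^{\,2+1/(\rho-1)}}{e(\rho-1)}-1.$$

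*(a) If $\lambda_{k+1}/\lambda_k\to\rho$, then $\limsup\ell_{\rm av}(n)=a(\rho)$. This covers both multiplicative strategy types of [2].*

*(b) Every deterministic RS satisfies $\limsup\ell_{\rm av}(n)\ge a(\rho_*)=c_{\rm av}-1$.*

*(c) Let $2\le\rho\le\rho_*$. Every deterministic RS with $\limsup\ell(n)\le\rho+1/(\rho-1)$ satisfies $\limsup\ell_{\rm av}(n)\ge a(\rho)$.*

*Proof.* Put $p=1-1/\rho$, so that $1+a(\rho)=e^{\Psi(p)-1}$. The average loss is bounded in (a) and (c), and may be assumed bounded in (b). By (8), (16) and (17),
$$1+\limsup\ell_{\rm av}(n)=\exp\big(\limsup H_k-1\big).$$

In (a), $p_k\to p$. Then (18) reads $H_k-\Psi(p)=(1-p_k)(H_{k-1}-\Psi(p))+o(1)$, and so $H_k\to\Psi(p)$.

In general, $\limsup H_k\ge\liminf\Psi(p_k)$. Otherwise the right side of (19) would eventually exceed a positive constant, although $H_k-p_k$ is bounded. This proves (b).

In (c), the identity $S_{k+1}/\lambda_k=1/(p_k(1-p_{k+1}))$ and the thresholds $\lambda_k+1$ give
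$$\liminf p_k(1-p_{k+1})\ge p(1-p).$$
Let $P=\limsup p_k$. A subsequence with $p_{k+1}\to P$ yields $P(1-P)\ge p(1-p)$. Since $p\ge1/2$, it follows that $P\le p$. As $\Psi$ decreases on $(0,p_*]$, one obtains $\liminf\Psi(p_k)\ge\Psi(p)$. ∎

Doubling thus has asymptotic worst-case loss 3 and average loss $8/e-1\approx1.943$. For $\rho_*$ the values are about $3.187$ and $1.823$.

For the lower-order terms put
$$h=\ln\rho_*,\qquad b=\tfrac12p_*\Psi''(p_*),\qquad d_k=\Psi(p_*)-H_k,\qquad\Phi(p)=p\big(\Psi(p)-\Psi(p_*)\big).$$
By (20),

$$e^{H_k-1}=c\,e^{-d_k},\qquad\Phi(p_*+x)=bx^2+O(x^3),\qquad p_*\kappa=h^2/b. \tag{21}$$

**Theorem 4.** *Let $q$ be admissible and nonoscillatory. Then $q$ is attainable for the average loss.*

*Proof.* Choose $t_0$ large and put
$$p_{k+1}=p_*+\frac hb\,v(t_k),\qquad t_{k+1}=t_k-\ln(1-p_{k+1}).$$
Then $t_k-t_{k-1}=h+O(1/k)$. By (11), $p_k\ln(p_{k-1}/p_k)=p_{k-1}-p_k+O(k^{-4})$. Now (18), (21), (11) and (12) give, for large $k$,
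$$
\begin{aligned}
d_k-(1-p_k)d_{k-1}&=p_k\ln\frac{p_{k-1}}{p_k}-\Phi(p_k)\\
&=\frac hb(v_{k-2}-v_{k-1})-\frac{h^2}bv_{k-1}^2+O(k^{-3})\\
&\ge p_*\kappa\,Q(t_{k-1})-O(k^{-3})\\
&\ge p_k\big(\kappa Q(t_k)-O(k^{-3})\big)\ \ge\ p_k\,\eta(t_k).
\end{aligned}
$$
Since $\eta$ is nonincreasing,
$$d_k-\eta(t_k)\ge(1-p_k)\big(d_{k-1}-\eta(t_{k-1})\big).$$
The negative part of $d_k-\eta(t_k)$ therefore decays exponentially. For $\lambda_{k-1}\le u\le\lambda_k$, (16) and (21) yield
$$\ln\frac c{R_{\rm av}(u)}\ge d_k\ge\eta(t_k)-o(t_k^{-3}).$$
Moreover, $0\le t_k-\ln u\le-\ln\big(p_{k-1}(1-p_k)\big)<2$ for large $k$. Lemma 1(b) applies. ∎

**Theorem 5.** *Let $q$ be admissible and attainable for the average loss. Then $q$ is nonoscillatory.*

*Proof.* Apply (6) at $u_k$. By (16), (17) and (21), for large $k$,

$$d_k\ge\kappa\big(1-O(1/t_k)\big)q(t_k+2)>0. \tag{22}$$

Inequality (19) can be written as
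$$(d_{k-1}+p_{k-1})-(d_k+p_k)\ge p_kd_{k-1}+\Phi(p_k).$$
The positive sequence $d_k+p_k$ is eventually decreasing, so the right side tends to zero. Since $\inf p_k>0$, it follows that $d_k\to0$ and $p_k\to p_*$.

Put $x_k=p_k-p_*$ and $z_k=x_k+d_k/2$. The same inequality becomes

$$z_{k-1}-z_k\ge\tfrac12d_k+\big(p_k-\tfrac12\big)d_{k-1}+\Phi(p_k). \tag{23}$$

Because $p_*>1/2$, all three terms on the right are eventually nonnegative. Hence $z_k\downarrow0$. As $z_k^2\le2x_k^2+d_k^2/2$, the right side of (23) is at least a positive constant times $z_k^2$. By (13), $z_k=O(1/k)$. Then (23) gives $d_k\le2z_{k-1}=O(1/k)$. Consequently $x_k=O(1/k)$ and $t_k-t_{k-1}=h+O(1/k)$.

By (21), $\Phi(p_k)\ge bz_k^2-bz_kd_k-O(k^{-3})$. Inserting this and then (22) into (23) gives
$$
\begin{aligned}
z_{k-1}-z_k&\ge\big(\tfrac12-O(1/k)\big)d_k+\big(p_*-\tfrac12-O(1/k)\big)d_{k-1}+bz_k^2-O(k^{-3})\\
&\ge\big(1-O(1/k)\big)\Big(bz_k^2+\frac{h^2}b\,q(t_k+2)\Big).
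\end{aligned}
$$
The term $O(k^{-3})$ was absorbed by admissibility. This is (14) for $w_k=bz_k/h$, and Lemma 3 applies. ∎

### 4.3 Expected Loss

Here the partial sums are replaced by a positive, locally Lipschitz function $S(s)$ with positive nondecreasing derivative $x(s)$. Put $T=\ln S$, $g=T'=x/S$ and
$$\psi(y)=y-\ln(1+y),\qquad z(s)=\int_0^1(1-\tau)\big(g(s+\tau)-1\big)\,d\tau.$$
The function $\psi$ is convex and nonnegative, and $\psi(y)=y^2/2+O(y^3)$. Almost everywhere $z'(s)=T(s+1)-T(s)-g(s)$. The counterpart of (15) is therefore

$$\ln\frac{e\,x(s)}{S(s+1)}=-z'(s)-\psi\big(g(s)-1\big). \tag{24}$$

**Theorem 6.** *Let $q$ be admissible and nonoscillatory. Then $q$ is attainable for the expected loss.*

*Proof.* Let $T'=1+v(T)$ with $T(0)$ large, and put $S=e^T$. By (10), $x'=(g'+g^2)S>0$. Let $\lambda_k=x(k+U)$, where $U$ is uniform on $[0,1)$.

For the threshold $u=x(s)$, run $k$ is executed exactly when $k+U<s+1$. Hence
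$$\mathbb E\,C(u)=\int_0^{s+1}x\le S(s+1).$$
Write $t=T(s+1)$. Since $-g'=g\cdot(v^2+Q)\circ T$ and $g\ge1$,
$$-z'(s)=-\int_0^1(1-\tau)g'(s+\tau)\,d\tau\ge\tfrac12\big(v(t)^2+Q(t)\big).$$
By (10), $\psi(g(s)-1)=\frac12v(t)^2+O(t^{-3})$. Thus (24) and (12) give
$$\ln\frac e{R_{\rm ex}(u)}\ge\tfrac12Q(t)-O(t^{-3})\ge\eta(t).$$
Since $t-\ln u\to1$, Lemma 1(b) applies. ∎

**Theorem 7.** *Let $q$ be admissible and attainable for the expected loss. Then $q$ is nonoscillatory.*

*Proof.* Let $\nu_m$ be the probability that the integer $m$ occurs in the RS. Then $\nu_m\le1$ and $\sum\nu_m=\infty$. For $s>0$ define
$$x(s)=\min\{m:\nu_1+\dots+\nu_m\ge s\},\qquad S(s)=\int_0^sx.$$

Fix a threshold $u>x(s)$, and let $\mu_m\le\nu_m$ be the probability that a run with parameter $m$ is executed. All entries below $u$ are executed, and one more. So $\sum\mu_m\ge s+1$. Under these constraints $\sum m\mu_m$ is smallest when the smallest values of $m$ are filled first. This gives $\mathbb E\,C(u)\ge S(s+1)$.

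Let $u\downarrow x(s)$ in (6). With (24), for almost all large $s$,

$$-z'(s)\ge\psi\big(g(s)-1\big)+\varepsilon(s),\qquad\varepsilon(s)=\frac12\Big(1-\frac1{\ln x(s)}\Big)q\big(\ln x(s)+1\big). \tag{25}$$

In particular, $z$ is eventually decreasing.

Write $\bar f(s)=\int_0^12(1-\tau)f(s+\tau)\,d\tau$. This is a mean with respect to a probability density, and $\bar g=1+2z$. Jensen's inequality turns (25) into

$$-\bar z'(s)\ge\psi\big(2z(s)\big)+\bar\varepsilon(s). \tag{26}$$

Since $\bar z\ge-1/2$, the function $\psi(2z)$ is integrable at infinity. Hence $z\downarrow0$, and $0\le z(s+1)\le\bar z(s)\le z(s)$ for large $s$.

Put $w_k=2\bar z(k)$ and $t_k=\bar T(k)$. Integration of (26) over $[k-1,k]$ gives

$$w_{k-1}-w_k\ge2\psi(w_k)+2\inf_{[k-1,k+1]}\varepsilon. \tag{27}$$

By (13), $w_k=O(1/k)$, and so $z(s)=O(1/s)$. It follows that
$$t_k-t_{k-1}=\int_{k-1}^k(1+2z)=1+O(1/k).$$
Finally, $S(s)/s\le x(s)\le S(s+1)$ and $T(k)\le t_k\le T(k+1)$. For $s\in[k-1,k+1]$ and large $k$, these imply
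$$k/2\le\ln x(s)\le t_{k+2}\le t_k+3.$$
Thus (27) gives (14) with $h=1$ and $K=4$, and Lemma 3 applies. ∎

### 4.4 Sharp Explicit Bounds

Theorems 1, 2 and 4–7 combine into one statement.

**Corollary 1.** *Let $q$ be admissible and $X\in\{{\rm wc},{\rm av},{\rm ex}\}$. Some RS satisfies (3) if and only if (4) has an eventually positive solution. In that case the start value may be prescribed.*

Let $P_1(n)=\ln n$, $P_2(n)=\ln n\cdot\ln\ln n$, and in general let $P_j(n)$ be the product of the first $j$ iterated logarithms.

**Corollary 2.** *Let $m\ge1$, $\gamma>0$ and $X\in\{{\rm wc},{\rm av},{\rm ex}\}$. An RS with*
$$\ell_X(n)\le c_X-1-\frac{c_X\kappa_X}4\Bigg(\sum_{j=1}^{m-1}\frac1{P_j(n)^2}+\frac\gamma{P_m(n)^2}\Bigg)\qquad\text{for all large }n$$
*exists if and only if $\gamma\le1$.*

*Proof.* The corresponding $q$ is admissible, and its behavior is classical [8, 9]. If $q(t)=t^{-2}\big(\frac14+\tilde q(\ln t)\big)$, the substitution $y(t)=\sqrt t\,\tilde y(\ln t)$ transforms (4) into $\tilde y''+\tilde q\tilde y=0$. After $m$ such substitutions the coefficient is the constant $(\gamma-1)/4$. An eventually positive solution then exists exactly for $\gamma\le1$. ∎

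For $m=1$ the three sharp bounds are, with rounded constants in the second,
$$3-\frac1{\log_2^2n},\qquad1.8231-\frac{0.422}{\ln^2n},\qquad e-1-\frac e{8\ln^2n}.$$

For the sequence of [5], Taylor expansion gives
$$\frac{S_{k+1}}{\lambda_k}=\sum_{i=0}^{k+1}2^{1-i}\sqrt{1+\frac{1-i}{k+2}}=4-\frac1{k^2}+O(k^{-3}).$$
Its loss therefore peaks at $3-1/\log_2^2n+O(\ln\ln n/\ln^3n)$. The second term is optimal, but the sequence fails the attainable bound with $m=2$.

The result carries over to search on a line, where a searcher makes alternating excursions to the two sides of the origin.

**Corollary 3.** *Let $\gamma>0$. A deterministic searcher can find every target at sufficiently large distance $D$ within path length $9D-\gamma D/\log_2^2D$ if and only if $\gamma\le2$.*

*Proof.* Regard the excursion lengths as a strategy. Place the target opposite to the first excursion of length at least $D$. The path length is then at least $D+2C(D)$. For increasing lengths, this value is also an upper bound for both sides.

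The stated bound corresponds to $q(t)=\gamma/(8t^2)$, which is nonoscillatory exactly for $\gamma\le2$. Sufficiency follows from the real-valued strategy of Theorem 1. For necessity, round the lengths down, delete zeros and entries not exceeding an earlier one, and apply Theorem 2. ∎

## 5 Conclusion and Outlook

For a sharp threshold and linear cost, the multiplicative strategies of [2] leave little room for deterministic improvement. The factors between 2 and $2.5365\ldots$ give the exact asymptotic trade-off between worst-case and average loss. This confirms, for the upper limit of the arithmetic mean, the expectation in [2] that averaging favors a factor above 2.

A slowly decreasing factor gains a term of order $1/\ln^2\hat\lambda$. The gain is numerically small, and Corollary 1 gives its exact limit for all admissible bounds, with or without randomization.

The bounds hold from some threshold onward, and no estimate of that threshold has been derived. Averages with other weights and bounds that are not monotone have not been treated. It would be of interest to know which other scale-invariant measures are governed by (4).

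## References

[1] A. Auger, N. Hansen. A restart CMA evolution strategy with increasing population size. *IEEE Congress on Evolutionary Computation*, 2005.

[2] L. Schönenberger, H.-G. Beyer. Optimal restart strategies for parameter-dependent optimization algorithms. arXiv:2501.10173, 2025.

[3] M. Chrobak, C. Kenyon, J. Noga, N. E. Young. Incremental medians via online bidding. *Algorithmica* 50 (2008), 455–478.

[4] A. Beck, D. J. Newman. Yet more on the linear search problem. *Israel J. Math.* 8 (1970), 419–429.

[5] A. López-Ortiz, S. Schuierer. The ultimate strategy to search on $m$ rays? *Theoret. Comput. Sci.* 261 (2001), 267–295.

[6] P. Bose, J.-L. De Carufel, S. Durocher. Revisiting the problem of searching on a line. arXiv:1310.1048, 2013.

[7] D. Guo, J. Wu, S. M. Yiu. Are exponential schedules best on average? arXiv:2605.09781, 2026.

[8] A. Kneser. Untersuchungen über die reellen Nullstellen der Integrale linearer Differentialgleichungen. *Math. Ann.* 42 (1893), 409–435.

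[9] P. Hartman. *Ordinary Differential Equations*, Chapter XI. Wiley, 1964.

[10] Á. Elbert, I. P. Stavroulakis. Oscillation and nonoscillation criteria for delay differential equations. *Proc. Amer. Math. Soc.* 123 (1995), 1503–1510.

[11] J. Diblík. Positive and oscillating solutions of differential equations with delay in critical case. *J. Comput. Appl. Math.* 88 (1998), 185–202.

[12] M. Degryse, I. Saakour, C. Dürr, S. Angelopoulos. The Pareto frontier of randomized learning-augmented online bidding. arXiv:2605.06106, 2026.

[13] C. Lee, D. Lee, J. Lee, Y. Shin, C. Yun. Optimal learning-augmented algorithm for online bidding. arXiv:2605.07349, 2026.
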